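\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{Recovery Guarantees for Jointly Sparse Blind Deconvolution\\ via a Single Great Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jointly sparse blind deconvolution asks for an unknown filter, given its convolutions with unknown signals that have a common support. Wang, Guo, Yang, Chen and Shi recently gave a recovery theorem for all approximate second-order stationary points of a smoothed $\ell_{2,1}$ objective on the sphere, by a long perturbation analysis. We give a short proof of their theorem. The preconditioner cancels the filter exactly, and what remains is a computation in one real variable, settled by a differential identity and the Cauchy--Schwarz inequality. The proof also gives more: for sparsity $K$, a number of channels of order $K^7$ suffices, whatever the length and the condition number of the filter.
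\end{abstract}

\section{Introduction}

In many sensing and imaging systems, one unknown filter acts on several unknown inputs. If the inputs come from the same scatterers or the same specimen, their nonzero entries occupy the same positions. The observations are then modeled as
\begin{equation}
\m{y}_l=\m{g}\circledast\m{x}_l=\C(\m{g})\m{x}_l\in\mathbb{R}^N,\qquad l=1,\dots,L,
\end{equation}
where $\circledast$ is circulant convolution, $\C(\m{g})$ is the circulant matrix of the filter $\m{g}$, and every $\m{x}_l$ vanishes outside one unknown set $\Omega$ of size $K$. The task is to find $\m{g}$, or its inverse, up to scaling and cyclic shift.

Wang, Guo, Yang, Chen and Shi~\cite{WGYCS} approach this task by minimizing a smoothed $\ell_{2,1}$ norm over the unit sphere. Their main theorem~\cite[Theorem~4]{WGYCS} states that, for Gaussian inputs and enough channels, every approximate second-order stationary point is close to a solution. An error bound for their algorithm follows~\cite[Theorem~5]{WGYCS}. The purpose of the present paper is to prove these two statements simply.

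\subsection{Contributions}

\begin{enumerate}
\item We observe that preconditioning removes the filter exactly, at finite sample size. The geometry is then controlled by one $K\times K$ sample covariance matrix. The textbook tail bound for that matrix is our only probabilistic input.
\item We prove a deterministic error bound (Proposition~\ref{prop:main}) by restricting the objective to one great circle. The Hessian matrix is never computed, and one inequality excludes all points that are far from the solutions.
\item We deduce the two theorems of~\cite{WGYCS} at full strength and with explicit constants (Theorems~\ref{thm:source} and~\ref{thm:alg}). They follow from Theorem~\ref{thm:strong}, whose sample size is of order $K^7$. For comparison, the requirement in~\cite{WGYCS} is at best of order $\kappa^8K^6N^3$ up to logarithms, where $\kappa$ is the condition number of $\C(\m{g})$.
\end{enumerate}

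\subsection{Relations to Prior Art}

Li, Lee and Bresler~\cite[Theorem~4.3]{LLB} proved that the model is identifiable when the filter is invertible, the inputs have rank $K$, and $\Omega$ is not periodic. For inputs with independent supports, optimization on the sphere was analyzed by Li and Bresler~\cite{LB}, Qu, Li and Zhu~\cite{QLZ}, and Shi and Chi~\cite{SC}. The preconditioner $\m{R}$ and the rotation $\m{U}$ used below come from that line of work.

The closest work is~\cite{WGYCS}, which contains the only earlier proof of the theorem that we know of. It first treats the unit impulse filter, dividing the sphere into four regions according to the largest coordinate. It then repeats the gradient and Hessian estimates with a second perturbation, caused by the preconditioner and bounded by a matrix Bernstein inequality. We keep several of its ideas: moving toward the dominant coordinate, using the gradient condition inside the curvature estimate, using non-periodicity to force energy outside the shifted support, and finishing with a first-order argument. None of its results is assumed. What is new is to work in the inner product defined by the data. There the total output energy is exactly constant, and the energy outside the shifted support is exactly proportional to $\sin^2t$ along the circle. These two facts replace the term-by-term expansions.

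Two older ideas also guide the proof. The cancellation of the filter is an instance of equivariance in blind source separation, as in Cardoso and Laheld~\cite{CL}. Our differential identity is a quantitative, one-variable form of the hidden convexity of Voss, Belkin and Rademacher~\cite{VBR}, who locate optima on a sphere by passing to squared coordinates.

\subsection{Notations and Organization}

We take $N\ge2$ and index vectors by $\mathbb{Z}_N$, so that $(\m{x}\circledast\m{u})_n=\sum_ix_iu_{n-i}$. The canonical basis vectors are $\m{e}_m$, the unit sphere is $\mathbb{S}^{N-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are natural. The set $\Omega$ is \emph{non-periodic} if $m+\Omega\ne\Omega$ for all $m\ne0$ in $\mathbb{Z}_N$. Statement numbers in~\cite{WGYCS} refer to the August 2026 version in which such sets are called non-uniform.

Section~\ref{sec:prelim} collects the facts needed about convolution and stationarity. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:alg} applies it to the algorithm, and Section~\ref{sec:conclusion} concludes.

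\section{Preliminaries}
\label{sec:prelim}

Our standing assumptions are those of~\cite{WGYCS}: the matrix $\C(\m{g})$ is invertible, $\Omega$ is non-periodic, and the restrictions $\m{x}_{l,\Omega}\in\mathbb{R}^K$ are independent standard Gaussian vectors.

\subsection{Properties of Circulant Convolution}

Put
\[
\m{S}=\frac1L\sum_{l=1}^L\m{x}_{l,\Omega}\m{x}_{l,\Omega}^\top,\qquad
\delta=\|\m{S}-\m{I}\|,\qquad
\m{Q}=\frac1L\sum_{l=1}^L\C(\m{x}_l)^\top\C(\m{x}_l).
\]
The $n$-th entry of $\m{x}_l\circledast\m{u}$ depends on $\m{u}$ only through the \emph{window} $\m{u}^{(n)}=(u_{n-i})_{i\in\Omega}\in\mathbb{R}^K$. Define
\begin{equation}
\label{eq:forms}
\begin{aligned}
\ip{\m{u}}{\m{v}}_n&=\frac1L\sum_{l=1}^L(\m{x}_l\circledast\m{u})_n(\m{x}_l\circledast\m{v})_n=\m{u}^{(n)\top}\m{S}\m{v}^{(n)},\\
\ip{\m{u}}{\m{v}}&=\sum_n\ip{\m{u}}{\m{v}}_n=\m{u}^\top\m{Q}\m{v}.
\end{aligned}
\end{equation}
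The coordinate $u_m$ appears in exactly $K$ windows, namely those with $n\in m+\Omega$. Hence
\begin{equation}
\label{eq:Q}
(1-\delta)K\m{I}\preceq\m{Q}\preceq(1+\delta)K\m{I}.
\end{equation}
The Gaussian assumption is needed only to bound $\delta$.

\begin{lem}[{\cite[Example~6.2]{Wainwright}}]
\label{lem:tail}
Let $t>0$ and $r=\sqrt{K/L}+t$. Then $\delta\le2r+r^2$ with probability at least $1-2e^{-Lt^2/2}$.
\end{lem}

\subsection{Approximate Stationarity on the Sphere}

For a smooth function $\rho$ on $\mathbb{S}^{N-1}$ and $\xi,\eta\ge0$, call $\m{h}$ a \emph{$(\xi,\eta)$-stationary point} if the Riemannian gradient and Hessian satisfy $\|\grad\rho(\m{h})\|\le\xi$ and $\Hess\rho(\m{h})\succeq-\eta\m{I}$ on the tangent space. Let $F(t)$ be the value of $\rho$ along a unit-speed great circle that passes through such a point at $t=\theta$. Since great circles are geodesics,
\begin{equation}
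\label{eq:stat}
|F'(\theta)|\le\xi,\qquad F''(\theta)\ge-\eta.
\end{equation}

\section{Jointly Sparse Blind Deconvolution}
\label{sec:main}

In this section we remove the filter from the objective, study the objective on one great circle, and then insert the tail bound.

\subsection{Optimization Problem}

The problem posed in~\cite{WGYCS} is
\begin{equation}
\label{eq:rho}
\min_{\m{h}\in\mathbb{S}^{N-1}}\rho(\m{h})=\sum_n\Big(\frac1L\sum_{l=1}^L(\m{y}_l\circledast\m{R}\m{h})_n^2+\varepsilon\Big)^{1/2},
\qquad
\m{R}=\Big[\frac1L\sum_{l=1}^L\C(\m{y}_l)^\top\C(\m{y}_l)\Big]^{-1/2},
\end{equation}
with smoothing parameter $\varepsilon>0$. The vector $\m{R}\m{h}$ estimates the inverse filter. In terms of the orthogonal matrix $\m{U}=\C(\m{g})[\C(\m{g})^\top\C(\m{g})]^{-1/2}$, the goal is to show that $\m{U}\m{h}$ is near some $\pm\m{e}_m$.

\begin{lem}
\label{lem:cancel}
If $\delta<1$, then $\m{R}$ is well defined and $\C(\m{g})\m{R}=\m{Q}^{-1/2}\m{U}$. The map $\m{h}\mapsto\m{u}=\C(\m{g})\m{R}\m{h}$ is therefore an isometry from Euclidean space onto $(\mathbb{R}^N,\ip{\cdot}{\cdot})$. Moreover,
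\[
\rho(\m{h})=\sum_n\big(\ip{\m{u}}{\m{u}}_n+\varepsilon\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Since $\C(\m{y}_l)=\C(\m{x}_l)\C(\m{g})$, the bracket defining $\m{R}$ is $\C(\m{g})^\top\m{Q}\,\C(\m{g})$, which is positive definite by~\eqref{eq:Q}. All these matrices are circulant, hence diagonal in the Fourier basis. Thus $\m{R}=\m{Q}^{-1/2}[\C(\m{g})^\top\C(\m{g})]^{-1/2}$, and $\m{Q}^{-1/2}$ commutes with $\C(\m{g})$. The formula for $\rho$ follows from $\m{y}_l\circledast\m{R}\m{h}=\m{x}_l\circledast\m{u}$.
\end{proof}

Lemma~\ref{lem:cancel} shows that all invertible filters produce the same landscape up to rotation, so no special filter has to be treated first.

\subsection{Geometry Along a Great Circle}

This subsection is deterministic. Fix a $(\xi,\eta)$-stationary point $\m{h}$ of $\rho$ and assume that
\begin{equation}
\label{eq:small}
\max\{K^3\delta,\;K^3N\varepsilon,\;K^2\xi,\;K^2\eta\}\le10^{-3}.
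\end{equation}
Let $\m{u}=\C(\m{g})\m{R}\m{h}$, and let $o$ maximize $|u_o|$. As $\rho$ is even, we may change the sign of $\m{h}$ so that $u_o>0$. Put
\[
J=o+\Omega,\qquad\tau=\ip{\m{e}_o}{\m{e}_o},\qquad\m{a}=\m{e}_o/\sqrt\tau,
\]
and write
\[
\m{u}=c\,\m{a}+s\,\m{b},\qquad c=\cos\theta,\quad s=\sin\theta\ge0,
\]
with $\m{a},\m{b}$ orthonormal for $\ip{\cdot}{\cdot}$. By Lemma~\ref{lem:cancel}, the curve $\m{a}\cos t+\m{b}\sin t$ is the image of a unit-speed great circle through $\m{h}$. On it the objective is
\begin{equation}
\label{eq:F}
F(t)=\sum_nw_n(t),\qquad w_n(t)=\big(\alpha_n\cos^2t+\beta_n\sin^2t+\gamma_n\sin2t+\varepsilon\big)^{1/2},
\end{equation}
where $\alpha_n=\ip{\m{a}}{\m{a}}_n\ge0$, $\beta_n=\ip{\m{b}}{\m{b}}_n\ge0$ and $\gamma_n=\ip{\m{a}}{\m{b}}_n$. These three sequences have sums $1$, $1$ and $0$. For $n\notin J$ the window $\m{a}^{(n)}$ is zero, so $\alpha_n=\gamma_n=0$. With $\lambda=\sum_{n\notin J}\beta_n$, the energies outside and inside $J$ are therefore
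\begin{equation}
\label{eq:W}
\begin{aligned}
W_0(t)&=\sum_{n\notin J}w_n(t)^2=\lambda\sin^2t+(N-K)\varepsilon,\\
W_1(t)&=\sum_{n\in J}w_n(t)^2=1-\lambda\sin^2t+K\varepsilon.
\end{aligned}
\end{equation}
From now on, all functions of $t$ and their derivatives are evaluated at $\theta$. Write $G=\sum_{n\in J}\gamma_n/w_n$.

\begin{lem}
\label{lem:three}
Under~\eqref{eq:small}, the following estimates hold:
\begin{enumerate}
\item[1)] $\lambda\ge1/(2K)$;
\item[2)] $c>0$, and $c^2/(2K)\le w_n^2\le2c^2$ for all $n\in J$;
\item[3)] $|G|\le3K\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
1) For $m\ne o$, non-periodicity gives $m+\Omega\not\subseteq J$, so $b_m$ appears in some window with $n\notin J$. Let $\m{v}=\m{b}-b_o\m{e}_o$. Then $\ip{\m{v}}{\m{v}}=1+\tau b_o^2\ge1$, and~\eqref{eq:forms} and~\eqref{eq:Q} give
\[
\lambda\ge(1-\delta)\|\m{v}\|^2\ge\frac{1-\delta}{(1+\delta)K}\ge\frac1{2K}.
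\]

2) By~\eqref{eq:forms}, every vector $\m{v}$ satisfies
\begin{equation}
\label{eq:entry}
|\ip{\m{e}_o}{\m{v}}_n-v_o|\le\delta\|\m{v}^{(n)}\|\qquad(n\in J).
\end{equation}
We have $\|\m{u}^{(n)}\|^2\le Ku_o^2$ for all $n$. Summing~\eqref{eq:entry} over $J$ with $\m{v}=\m{u}$ thus gives $|c\sqrt\tau-Ku_o|\le\delta K^{3/2}u_o$. Since $|\tau-K|\le\delta K$ and $\delta\sqrt K\le10^{-3}$, it follows that
\[
c>0,\qquad0.9Ku_o^2\le c^2\le1.1Ku_o^2.
\]
Next, $1=\ip{\m{u}}{\m{u}}\le N(1+\delta)Ku_o^2$, so $\varepsilon\le10^{-3}/N\le0.01Ku_o^2$. For $n\in J$ we also have $\|\m{u}^{(n)}\|^2\ge u_o^2$, and hence
\[
0.9u_o^2\le w_n^2=\ip{\m{u}}{\m{u}}_n+\varepsilon\le1.1Ku_o^2.
\]
The last two displays prove the claim.

3) The numbers $\sqrt\tau\gamma_n=\ip{\m{e}_o}{\m{b}}_n$, $n\in J$, sum to zero. Subtracting a constant from them can only increase their sum of squares, so~\eqref{eq:entry} yields
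\[
\tau\sum_{n\in J}\gamma_n^2\le\sum_{n\in J}(\sqrt\tau\gamma_n-b_o)^2\le\delta^2\sum_{n\in J}\|\m{b}^{(n)}\|^2\le\frac{\delta^2(1-\lambda)}{1-\delta}.
\]
By~\eqref{eq:W} and 2), we have $1-\lambda\le W_1\le2Kc^2$. Using $\tau\ge(1-\delta)K$, we conclude that
\[
G^2\le\sum_{n\in J}\gamma_n^2\sum_{n\in J}w_n^{-2}\le\frac{2\delta^2c^2}{(1-\delta)^2}\cdot\frac{2K^2}{c^2}\le9K^2\delta^2.\qedhere
\]
\end{proof}

Lemma~\ref{lem:three} says that the cross terms $\gamma_n$ have little effect. If they were absent, $F$ would be a concave function of $\sin^2t$. The second derivative of $F$ with respect to $\sin^2t$ is a multiple of $scF''-F'\cos2\theta$, and this is the combination that we now compute.

\begin{prop}
\label{prop:main}
Assume~\eqref{eq:small}. For every $(\xi,\eta)$-stationary point $\m{h}$ of $\rho$, there are an index $o$ and a sign $\zeta=\pm1$ such that
\[
\max\Big\{\|\zeta\m{U}\m{h}-\m{e}_o\|,\;\|\zeta\sqrt K\,\C(\m{g})\m{R}\m{h}-\m{e}_o\|\Big\}\le6K\sqrt{N\varepsilon}\,(\xi+3K\delta)+3\delta.
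\]
\end{prop}

\begin{proof}
We keep the notation above, in which the sign has been absorbed into $\m{h}$. Differentiating $w_n^2$ twice gives
\begin{equation}
\label{eq:deriv}
w_nw_n'=(\beta_n-\alpha_n)sc+\gamma_n\cos2\theta,\qquad
w_nw_n''+(w_n')^2=(\beta_n-\alpha_n)\cos2\theta-4\gamma_nsc.
\end{equation}
Multiply the second equation by $sc$ and subtract $\cos2\theta$ times the first. The right side becomes $-\gamma_n$. Dividing by $w_n$ and summing over $n$, we obtain
\begin{equation}
\label{eq:key}
sc\sum_n\frac{(w_n')^2}{w_n}=F'\cos2\theta-scF''-G\le\xi+\eta+3K\delta\le\frac1{200K^2},
\end{equation}
where the inequalities use~\eqref{eq:stat}, Lemma~\ref{lem:three} and~\eqref{eq:small}.

We claim that $\lambda s^2<N\varepsilon$. Suppose otherwise. Then $s>0$ and $W_0\le2\lambda s^2$. Since $W_1\le2Kc^2$ and $W_0+W_1\ge1$,
\[
\min\{W_0,W_1\}\le2W_0W_1\le8K\lambda s^2c^2.
\]
Let $I$ be whichever of $J$ and its complement has the smaller energy. In either case, differentiating~\eqref{eq:W} gives $|\sum_{n\in I}w_nw_n'|=\lambda sc$. By the Cauchy--Schwarz inequality and $\sum_Iw_n^3\le(\sum_Iw_n^2)^{3/2}$,
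\[
(\lambda sc)^2\le\sum_{n\in I}w_n^3\sum_{n\in I}\frac{(w_n')^2}{w_n}\le(8K\lambda s^2c^2)^{3/2}\sum_n\frac{(w_n')^2}{w_n}.
\]
The left side of~\eqref{eq:key} is therefore at least $\lambda^{1/2}(8K)^{-3/2}\ge1/(32K^2)$. This contradiction proves the claim.

The claim gives $w_n^2\le W_0\le2N\varepsilon$ for $n\notin J$. It also gives $s^2\le2KN\varepsilon\le0.002$, so $c\ge0.99$. For $n\in J$ we have $c/w_n\le\sqrt{2K}$. The first equation in~\eqref{eq:deriv} now yields
\[
\xi+3K\delta\ge F'-G\cos2\theta=sc\sum_n\frac{\beta_n-\alpha_n}{w_n}
\ge s\Big(\frac{c\lambda}{\sqrt{2N\varepsilon}}-\sqrt{2K}\Big)
\ge\frac{s}{4K\sqrt{N\varepsilon}}.
\]
The last step uses $c\lambda/\sqrt2\ge1/(3K)$ and $\sqrt{2K^3N\varepsilon}\le1/12$.

It remains to convert this bound on $s$ into distances. We have $\m{U}\m{h}=\m{Q}^{1/2}\m{u}$ and $\ip{\m{u}-\m{a}}{\m{u}-\m{a}}=2-2c\le2s^2$. By~\eqref{eq:Q},
\begin{align*}
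\|\m{U}\m{h}-\m{e}_o\|&\le\|\m{Q}^{1/2}(\m{u}-\m{a})\|+\|(\m{Q}/\tau)^{1/2}-\m{I}\|\le\sqrt2\,s+2\delta,\\
\|\sqrt K\m{u}-\m{U}\m{h}\|&\le\|(\m{Q}/K)^{-1/2}-\m{I}\|\le\delta.
\end{align*}
Both assertions follow, since $4\sqrt2<6$.
\end{proof}

\subsection{Recovery Error and Sample Complexity}

Proposition~\ref{prop:main} depends on the inputs only through $\delta$, so Lemma~\ref{lem:tail} turns it into a statement about the sample size.

\begin{thm}
\label{thm:strong}
Suppose that $L\ge10^7K^6(\sqrt K+4\sqrt{\log L})^2$, and put $r=(\sqrt K+4\sqrt{\log L})/\sqrt L$. With probability at least $1-2L^{-8}$, the following holds for all $\varepsilon\le10^{-3}K^{-3}N^{-1}$ and all $\xi,\eta\le10^{-3}K^{-2}$. For every $(\xi,\eta)$-stationary point $\m{h}$ of $\rho$, there are an index $o$ and a sign $\zeta$ such that
\begin{equation}
\label{eq:strong}
\max\Big\{\|\zeta\m{U}\m{h}-\m{e}_o\|,\;\|\zeta\sqrt K\,\C(\m{g})\m{R}\m{h}-\m{e}_o\|\Big\}\le6K\sqrt{N\varepsilon}\,(\xi+9Kr)+9r.
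\end{equation}
\end{thm}

\begin{proof}
The hypothesis says that $r\le10^{-7/2}K^{-3}$. Lemma~\ref{lem:tail} with $t=4\sqrt{(\log L)/L}$ gives $\delta\le3r\le10^{-3}K^{-3}$ with the stated probability. On this event Proposition~\ref{prop:main} applies.
\end{proof}

The sample size in Theorem~\ref{thm:strong} involves none of $N$, $\kappa$ and $\varepsilon$. We now check that this theorem contains the main theorem of~\cite{WGYCS}, which is phrased for the rotated objective $\psi_\varepsilon(\m{z})=\rho(\m{U}^\top\m{z})$. The absolute constants left unspecified there are given explicit values.

\begin{thm}[{\cite[Theorem~4]{WGYCS}}]
\label{thm:source}
Suppose that
\begin{equation}
\label{eq:par}
\varepsilon\le10^{-3}K^{-7}N^{-2},\qquad\xi\le10^{-3}K^{-7/2}N^{-1/2},\qquad\eta\le10^{-3}K^{-7/2},
\end{equation}
and
\begin{equation}
\label{eq:L}
L\ge10^8\kappa^8\log^2N\,\big(\sqrt K+\sqrt{\log L}\big)^2\max\big\{K^7N^2,\;K^5N^3,\;\varepsilon^{-1},\;\varepsilon^{-1}K^{-2}N\big\}.
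\end{equation}
With probability at least $1-2L^{-8}$, every $(\xi,\eta)$-stationary point $\m{z}$ of $\psi_\varepsilon$, with its sign chosen so that $z_o=\|\m{z}\|_\infty$, satisfies
\begin{equation}
\label{eq:B}
\|\m{z}-\m{e}_o\|\le B:=K^{-3/2}\bigg(\xi+\frac{\kappa^4\varepsilon^{-1/2}N\log N}{K}\sqrt{\frac{\log L}{L}}\bigg).
\end{equation}
\end{thm}

\begin{proof}
Since $\kappa\ge1$ and $N^2\log^2N\ge1.6$, conditions~\eqref{eq:par} and~\eqref{eq:L} imply the hypotheses of Theorem~\ref{thm:strong}. They also give
\[
6K\sqrt{N\varepsilon}\le\tfrac13K^{-5/2},\qquad
r\le5\sqrt{\frac{K\log L}{L}},\qquad
\frac{\kappa^4\varepsilon^{-1/2}N\log N}{K^{5/2}}\ge10^{3/2}KN^2\log N\ge60\sqrt K.
\]
The right side of~\eqref{eq:strong} is thus at most $K^{-3/2}\xi+12r\le B$. Apply~\eqref{eq:strong} to $\m{h}=\m{U}^\top\m{z}$, which is $(\xi,\eta)$-stationary for $\rho$. Some signed basis vector then lies within distance $B$ of $\m{z}$, and $\m{e}_o$ is a nearest one.
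\end{proof}

The probability claimed in~\cite{WGYCS} is $1-4L^{-8}$. We also note that the last step of the proof of~\cite[Proposition~7]{WGYCS} appears to drop a factor $K$: the inequalities displayed there lead to the prefactor $K^{-1/2}$. Theorem~\ref{thm:source} confirms the stated prefactor $K^{-3/2}$.

\section{Algorithm}
\label{sec:alg}

The bounds above apply to any method that finds an approximate second-order stationary point. We spell this out for the method of~\cite{WGYCS}.

\subsection{Riemannian Gradient Descent with Negative Curvature Search}

The algorithm RGD-NCS takes tolerances $\xi,\eta>0$, step sizes $\alpha_g,\alpha_H>0$ and any starting point $\m{h}_0\in\mathbb{S}^{N-1}$. It repeats the update $\m{h}\leftarrow(\m{h}+\m{d})/\|\m{h}+\m{d}\|$ according to the following rule.
\begin{enumerate}
\item If $\|\grad\rho(\m{h})\|>\xi$, take $\m{d}=-\alpha_g\grad\rho(\m{h})$.
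\item Otherwise, if the least eigenvalue of $\Hess\rho(\m{h})$ is below $-\eta$, take $\m{d}=\alpha_H\m{v}$, where $\m{v}$ is a corresponding unit tangent eigenvector with $\m{v}^\top\grad\rho(\m{h})\le0$.
\item Otherwise, stop and return $\widetilde{\m{g}}_{\rm inv}=\m{R}\m{h}$.
\end{enumerate}

\subsection{Convergence and Error Analysis}

Termination follows from the usual descent count, as in~\cite{CR} and~\cite[Proposition~8]{WGYCS}. We include it for completeness.

\begin{prop}
\label{prop:stop}
For suitable step sizes, RGD-NCS stops after $O(\max\{\xi^{-2},\eta^{-3}\})$ updates. The implied constant depends on the function $\rho$.
\end{prop}

\begin{proof}
For orthonormal $\m{h},\m{v}$, let $\varphi(t)=\rho\big((\m{h}+t\m{v})/\sqrt{1+t^2}\big)$. This curve is a great circle with angle $\arctan t=t+O(t^3)$, so $\varphi'(0)=\m{v}^\top\grad\rho(\m{h})$ and $\varphi''(0)=\m{v}^\top\Hess\rho(\m{h})\m{v}$. By compactness, one constant $M>0$ bounds $|\varphi'|$, $|\varphi''|$ and $|\varphi'''|$ for all such pairs and all $|t|\le1$. Take $\alpha_g=1/M$ and $\alpha_H=\eta/M$. Every step taken has $\|\m{d}\|\le1$, because $\|\grad\rho\|\le M$ and a step of the second kind requires $\eta<M$. By Taylor's theorem, the two kinds of step lower $\rho$ by at least $\xi^2/(2M)$ and $\eta^3/(3M^2)$, respectively. Since $\rho$ is bounded on the sphere, the count follows.
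\end{proof}

\begin{thm}[{\cite[Theorem~5]{WGYCS}}]
\label{thm:alg}
Assume~\eqref{eq:par} and~\eqref{eq:L}, and let $B$ be as in~\eqref{eq:B}. With probability at least $1-2L^{-8}$, the output of RGD-NCS with tolerances $\xi,\eta$ satisfies
\[
\min_{\zeta=\pm1,\;n\in\mathbb{Z}_N}\big\|K^{-1/2}\C(\m{g})^{-1}\m{e}_n-\zeta\widetilde{\m{g}}_{\rm inv}\big\|\le\frac{B}{\sqrt K\,\sigma_{\min}(\C(\m{g}))},
\]
where $\sigma_{\min}$ denotes the least singular value.
\end{thm}

\begin{proof}
The final iterate is $(\xi,\eta)$-stationary by the stopping rule. As shown in the proof of Theorem~\ref{thm:source}, Theorem~\ref{thm:strong} applies and the right side of~\eqref{eq:strong} is at most $B$. Hence $\|\m{e}_o-\zeta\sqrt K\,\C(\m{g})\widetilde{\m{g}}_{\rm inv}\|\le B$ for some $o$ and $\zeta$. Multiply the vector inside the norm by $K^{-1/2}\C(\m{g})^{-1}$.
\end{proof}

The bound stated in~\cite{WGYCS} is a constant times $B/\sigma_{\min}(\C(\m{g}))$, so Theorem~\ref{thm:alg} recovers it with a factor $\sqrt K$ to spare.

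\section{Conclusion}
\label{sec:conclusion}

The recovery theorem for jointly sparse blind deconvolution follows from an exact change of variables, the energy formulas~\eqref{eq:W} and the identity~\eqref{eq:key}. The same argument removes the filter length and the condition number from the sample complexity. We have treated the real, noiseless model, which is the setting of the theorems of~\cite{WGYCS}. We do not claim that the order $K^7$ is optimal. Identifiability needs no more than $K$ channels~\cite{LLB}, and it would be interesting to know how many are needed to rule out spurious second-order stationary points.

\end{document}
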